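# Scattering moments of multifractal measures by conditioning on coarse scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized second-order scattering moments of a Multifractal Random Measure converge to a positive constant when the two scales separate. This theorem of Bruna, Mallat, Bacry and Muzy is given a short proof, in which no correlation is computed. The modulus of the wavelet transform is shown to converge to a multiple of the measure itself, by conditioning on the noise above a fixed scale. The limit constant is thus the first-order scattering moment. The original hypothesis $\zeta(2)>1$ is relaxed to the nondegeneracy of the measure.

## 1. Introduction

An intermittent process concentrates its variations in bursts, which cluster over a wide range of scales. Scattering moments [10] quantify this clustering by taking the wavelet transform of the modulus of a wavelet transform. Bruna, Mallat, Bacry and Muzy [4] determined their behavior for several families of processes. Their central result on multifractals, Theorem 4.2 of [4], concerns the Multifractal Random Measures (MRM) of Bacry and Muzy [1]. Below the integral scale, first-order moments are constant. If the scaling exponent satisfies $\zeta(2)>1$, normalized second-order moments depend only on the ratio of the two scales, and have a positive limit when this ratio grows. The present paper gives a simpler proof of this theorem.

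The difficulty lies in the limit, because the modulus is nonlinear and wavelet amplitudes are correlated up to the integral scale. The original proof occupies Appendices D and E of the supplement [5], which we describe from memory. It compares the wavelet modulus with the cascade density truncated at the wavelet scale. The difference is controlled in mean square, with an auxiliary scale and two-point exponential moments of the infinitely divisible field. We know of no other proof. Later limit theorems for the scattering transform, such as [8], concern Gaussian inputs and their functionals.

The closest arguments deal with power variations of cascades. Ossiander and Waymire [11] prove their convergence for discrete cascades. Duvernet [6] and Ludeña and Soulier [9] treat MRMs by cutting the noise at an intermediate scale, which goes to zero as a power of the analyzing scale. We borrow from them the use of independence below the cut, and from [5] the comparison with the cascade density. Identifying a limit through its conditional expectations is also familiar in Gaussian multiplicative chaos [3].

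The simplification comes from one observation. Since the measure is positive, the integral of the wavelet modulus over an interval is at most a constant times the mass of a slightly larger interval, *uniformly over all finer wavelet scales*. The cut can therefore stay fixed while the wavelet scale goes to zero. The coarse part of the cascade then only needs to be continuous in mean, with no rate. No covariance is estimated, and no scales have to be balanced. The argument also identifies the limit, and it applies to measures of infinite variance.

Section 2 defines scattering moments and states the standard properties of MRMs that we use. Section 3 factorizes the measure, proves the scale invariance of its scattering moments, and derives their limit from a convergence theorem. Appendix A proves this convergence. No result of [4] or [5] is used.

### Notation

Equality in law is written $\stackrel{d}{=}$. For a measure $dM$ we set $dM\star g(t)=\int g(t-u)\,dM(u)$, and $M(J)$ is the mass of an interval $J$ of length $|J|$. The time variable is omitted in expectations of stationary processes. Convergence of measures is vague convergence, tested on continuous functions of compact support.

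## 2. Scattering transform of random measures

### 2.1. Normalized scattering moments

As in [4], the wavelet $\psi\neq0$ is a complex $\mathbf C^1$ function of zero integral, supported in $[-1/2,1/2]$, and $\psi_j(t)=2^{-j}\psi(2^{-j}t)$. The scattering moments of orders one and two of a stationary random measure are

$$
\overline S\,dM(j)=\mathbf E\,|dM\star\psi_j|,\qquad
\overline S\,dM(j_1,j_2)=\mathbf E\,\big||dM\star\psi_{j_1}|\star\psi_{j_2}\big| .
$$

Further convolutions and moduli define $\overline S\,dM(j_1,\dots,j_m)$. The normalized moments are

$$
\widetilde S\,dM(j)=\frac{\overline S\,dM(j)}{\overline S\,dM(0)},\qquad
\widetilde S\,dM(j_1,j_2)=\frac{\overline S\,dM(j_1,j_2)}{\overline S\,dM(j_1)} .
$$

### 2.2. Multifractal Random Measures

Let $T=2^L$ be the integral scale. We take $L\geq0$, so that the reference scale $2^0$ of the normalization does not exceed $T$. Let $P$ be an independently scattered, infinitely divisible noise on the half-plane $\{(u,s):s>0\}$, with

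$$
\mathbf E\,e^{pP(A)}=\exp\Big((p-\zeta(p))\int_A s^{-2}\,du\,ds\Big)\quad (p\ge 0),\qquad \zeta(1)=1 .
$$

The cascade truncated at a dyadic scale $l$ is $Q_l(t)=e^{P(\mathcal A_l(t))}$, where

$$
\mathcal A_l(t)=\big\{(u,s):\ s\geq l,\ \ -\tfrac12\min(s,T)<u-t\leq\tfrac12\min(s,T)\big\}.
$$

It is a positive stationary process of mean one, whose paths are right-continuous with left limits [1, Section 3.1]. It is a martingale as $l$ decreases. The MRM is the almost sure limit $dM=\lim_{l\to0}Q_l(t)\,dt$.

We suppose that $P$ is not deterministic, and that

$$
\zeta(q)>1\quad\text{for some } q\in(1,2]. \tag{1}
$$

Among the MRMs of [1], this only excludes $dM=dt$ and $dM=0$ [2, Theorem 1.1], whose normalized moments are undefined. The hypothesis of [4] is the case $q=2$.

We use three standard properties, from [1, Theorems 2–4] (see also [2, Section 1]). They are

$$
\mathbf E\,dM=dt,\qquad \mathbf E\,M([0,T])^q<\infty, \tag{2}
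$$

and, for $0<s\leq1$,

$$
\{M([0,st])\}_{0\le t\le T}\stackrel d=\{s\,W_s\,M([0,t])\}_{0\le t\le T}, \tag{3}
$$

where $W_s>0$ is independent of $M$, with $\mathbf E\,W_s=1$ and $\mathbf E\,W_s^q=s^{\zeta(q)-q}$. By stationarity, there is thus $C_q<\infty$ such that

$$
\mathbf E\,M(J)^q=C_q\,|J|^{\zeta(q)}\qquad\text{for } |J|\leq T. \tag{4}
$$

## 3. Scattering moments of multifractal measures

Section 3.1 splits an MRM into a coarse and a fine factor. Section 3.2 draws the consequences of self-similarity, and Section 3.3 gives the limit of second-order moments.

### 3.1. Separation of scales

Let $\mathcal F_l$ be the $\sigma$-field generated by the noise at scales $s\geq l$, and let $\mathbf E_l$ be the conditional expectation given $\mathcal F_l$. The following proposition is the usual factorization of a cascade.

**Proposition 3.1.** *For each $l$, we have $dM=Q_l\,dN$, where $dN$ is a stationary random measure independent of $\mathcal F_l$, with $\mathbf E\,dN=dt$. The restrictions of $dN$ to open intervals at mutual distances at least $l$ are independent.*

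*Proof.* As $\varepsilon<l$ decreases, $Q_\varepsilon/Q_l$ is a positive martingale of mean one, which only involves the noise at scales $s<l$. Hence $(Q_\varepsilon/Q_l)\,dt$ converges almost surely to a stationary measure $dN$ independent of $\mathcal F_l$, and $\mathbf E\,dN\leq dt$ by Fatou's lemma. By independence, $dN$ almost surely gives no mass to the countable set of jumps of $Q_l$. We can thus multiply by $Q_l$ in the limit, which gives $dM=Q_l\,dN$. Taking expectations yields $\mathbf E\,dN=dt$. Finally, cones have width less than $l$ at scales $s<l$, so the restrictions in the statement depend on disjoint regions of the noise. ∎

For a function of $dM$, applying $\mathbf E_l$ thus amounts to averaging over $dN$ with $Q_l$ held fixed. In particular, $\mathbf E_l\,dM=Q_l\,dt$.

### 3.2. Scale invariance

The next proposition shows that self-similarity reduces all first-order moments to the single constant

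$$
K=\mathbf E\,|dM\star\psi_L|\leq\|\psi\|_1 .
$$

Its first part is the change of variables of [4, Proposition 4.1].

**Proposition 3.2.** *We have $\overline S\,dM(j)=K$ for all $j\leq L$, and $\overline S\,dM(j_1,j_2)$ is a function of $j_1-j_2$ for $j_1,j_2<L$. Moreover, $K>0$.*

*Proof.* Let $s=2^{-n}$ with $n\geq0$. Since $\psi_{j-n}(st-u)=s^{-1}\psi_j(t-u/s)$, property (3) gives

$$
\{dM\star\psi_{j-n}(st)\}_t\stackrel d=\{W_s\;dM\star\psi_j(t)\}_t
\qquad\text{on } |t-T/2|\leq (T-2^j)/2 . \tag{5}
$$

Setting $j=L$ and $t=T/2$ proves the first claim. If $j_1,j_2<L$, then $2^{j_2}\leq T-2^{j_1}$. We can therefore integrate the modulus of (5), for $j=j_1$, against $\psi_{j_2}(T/2-t)$. It follows that $\overline S\,dM(j_1-n,j_2-n)=\overline S\,dM(j_1,j_2)$, which is the second claim.

Suppose that $K=0$. Almost surely, the continuous functions $dM\star\psi_j$ then vanish for all $j\leq L$. Let $h=dM\star\theta$, where $\theta$ is smooth with compact support. By the Weierstrass theorem, there is a smallest integer $r\ge0$ such that $\int v^r\psi(v)\,dv\neq0$. Taylor's formula gives

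$$
0=\lim_{j\to-\infty}2^{-rj}\,h\star\psi_j(t)=\frac{(-1)^r}{r!}\,h^{(r)}(t)\int v^r\psi(v)\,dv ,
$$

so $h$ is a polynomial. Thus $h(0)$ is determined by the values of $h$ on any distant interval. It is also independent of these values, because cones have width at most $T$. Hence $h(0)$ is deterministic for every $\theta$, and $dM=dt$. Applying $\mathbf E_l$ gives $Q_l=1$, so $P$ is deterministic, which was excluded. ∎

### 3.3. Limit of second-order moments

The following theorem shows that at fine scales the wavelet modulus reproduces the measure, up to the factor $K$.

**Theorem 3.3.** *For every continuous complex function $f$ of compact support,*

$$
\lim_{j\to-\infty}\mathbf E\,\Big|\int f(t)\,|dM\star\psi_j(t)|\,dt-K\int f\,dM\Big|=0 . \tag{6}
$$

Appendix A gives the proof, whose mechanism is as follows. When $2^j\ll l$, the coarse factor is nearly constant on the support of the wavelet, so $|dM\star\psi_j|$ is close to $Q_l\,|dN\star\psi_j|$. Integration against $f$ averages the fine factor over many independent blocks. This leaves $KQ_l$, which tends to $K\,dM$.

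Choosing a wavelet for $f$ yields Theorem 4.2 of [4], with an explicit constant and without the condition $\zeta(2)>1$.

**Theorem 3.4.** *Let $dM$ be an MRM of integral scale $2^L$, as in Section 2.2. Then*

$$
\widetilde S\,dM(j)=1\qquad\text{for all } j\leq L .
$$

*For $j_1,j_2<L$, the moment $\widetilde S\,dM(j_1,j_2)$ is a function of $j_1-j_2$. For every $j_2\leq L$,*

$$
\lim_{j_1\to-\infty}\widetilde S\,dM(j_1,j_2)=K=\mathbf E\,|dM\star\psi_L|>0 . \tag{7}
$$

*Proof.* The first two statements and the positivity of $K$ follow from Proposition 3.2. With $f(t)=\psi_{j_2}(-t)$, (6) gives

$$
\lim_{j_1\to-\infty}\overline S\,dM(j_1,j_2)=K\,\overline S\,dM(j_2)=K^2 .
$$

Dividing by $\overline S\,dM(j_1)=K$ proves (7). ∎

For a log-normal MRM, $\zeta(p)=p-\lambda^2p(p-1)/2$. The condition $\zeta(2)>1$ means that $\lambda^2<1$, whereas Theorem 3.4 covers the whole nondegenerate range $0<\lambda^2<2$.

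The result extends to the primitive $M(t)=\int_0^t dM$. Indeed, $M\star\psi_j=2^j\,dM\star\chi_j$ with $\chi(t)=\int_{-\infty}^t\psi(u)\,du$. Our proofs only require the first filter to be continuous, nonzero and supported in $[-1/2,1/2]$, so they apply to $\chi$. Hence $\widetilde SM(j)=2^j$ for $j\leq L$. The constant attached to $\chi$ cancels in the normalization, so $\widetilde SM(j_1,j_2)$ also has the limit (7).

## Appendix A. Proof of Theorem 3.3

Take $2^j<l\leq T/3$, and set $Z_j=\int f(t)\,|dM\star\psi_j(t)|\,dt$. We bound in mean the three terms of

$$
Z_j-K\!\int\! f\,dM=\big(Z_j-\mathbf E_lZ_j\big)+\Big(\mathbf E_lZ_j-K\!\int\! fQ_l\,dt\Big)+K\Big(\int\! fQ_l\,dt-\int\! f\,dM\Big). \tag{8}
$$

**The first term is small with $l$, uniformly in $j$.** Independent integrable complex variables $\xi_k$ satisfy the classical symmetrization inequality (see [7, Chapter 6])

$$
\mathbf E\Big|\sum_k(\xi_k-\mathbf E\xi_k)\Big|
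\leq\mathbf E\Big|\sum_k\epsilon_k(\xi_k-\xi_k')\Big|
\leq2\,\mathbf E\Big[\Big(\sum_k|\xi_k|^2\Big)^{1/2}\Big]. \tag{9}
$$

Here $(\xi_k')$ is an independent copy and the $\epsilon_k$ are independent uniform signs. The first step uses Jensen's inequality and the symmetry of $\xi_k-\xi_k'$. The second uses the triangle inequality and Cauchy–Schwarz in the signs.

Write $Z_j=\sum_k\xi_k$, where $\xi_k$ is the contribution of $I_k=[2kl,2(k+1)l)$ to the integral. The sum runs over the $O(1/l)$ intervals which meet the support of $f$. Let $J_k$ be the open interval of length $3l$ with the same center as $I_k$. Since $2^j<l$, the variable $\xi_k$ only depends on the restriction of $dM$ to $J_k$. Integrating $|dM\star\psi_j|\leq dM\star|\psi_j|$ over $I_k$ gives

$$
|\xi_k|\leq\|f\|_\infty\,\|\psi\|_1\,M(J_k). \tag{10}
$$

The distance between $J_k$ and $J_{k+2}$ is $l$. By Proposition 3.1, the $\xi_k$ of even index are independent given $\mathcal F_l$, and so are those of odd index. We apply (9) conditionally to each family. Since $1<q\leq2$, we obtain from (10) and (4) that

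$$
\mathbf E\,|Z_j-\mathbf E_lZ_j|
\leq4\,\mathbf E\Big[\Big(\sum_k|\xi_k|^2\Big)^{1/2}\Big]
\leq4\Big(\sum_k\mathbf E|\xi_k|^q\Big)^{1/q}
\leq C\,l^{(\zeta(q)-1)/q}, \tag{11}
$$

where $C$ depends neither on $j$ nor on $l$.

**The second term vanishes as $j\to-\infty$, for fixed $l$.** Let

$$
\eta_j=\|\psi\|_1\sup_{|v|\leq2^j}\mathbf E\,|Q_l(v)-Q_l(0)| .
$$

By stationarity, the supremum can be restricted to $v\geq0$. Since $Q_l$ is positive and right-continuous with constant mean, Scheffé's lemma shows that $\eta_j\to0$. By Proposition 3.1, for every $t$,

$$
\mathbf E\,\Big||dM\star\psi_j(t)|-Q_l(t)\,|dN\star\psi_j(t)|\Big|
\leq\mathbf E\int|Q_l(u)-Q_l(t)|\,|\psi_j(t-u)|\,dN(u)\leq\eta_j .
$$

Set $K_j=\mathbf E\,|dN\star\psi_j|$. Applying $\mathbf E$ or $\mathbf E_l$ to the difference on the left gives, respectively,

$$
|K-K_j|\leq\eta_j
\qquad\text{and}\qquad
\mathbf E\,\Big|\mathbf E_l|dM\star\psi_j(t)|-K_j\,Q_l(t)\Big|\leq\eta_j .
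$$

Combining these bounds and integrating against $f$ yields

$$
\mathbf E\,\Big|\mathbf E_lZ_j-K\int fQ_l\,dt\Big|\leq2\,\|f\|_1\,\eta_j . \tag{12}
$$

**The third term vanishes as $l\to0$.** It does not depend on $j$. By the definition of $dM$ and by (2), $\int fQ_l\,dt$ converges almost surely to $\int f\,dM$ and has the same mean. Scheffé's lemma gives convergence in mean for $f\geq0$, and hence for all $f$ by linearity.

Inserting (11) and (12) in (8), we get

$$
\limsup_{j\to-\infty}\ \mathbf E\,\Big|Z_j-K\int f\,dM\Big|
\leq C\,l^{(\zeta(q)-1)/q}+K\,\mathbf E\,\Big|\int fQ_l\,dt-\int f\,dM\Big| .
$$

Since $\zeta(q)>1$, letting $l\to0$ proves (6). ∎

## References

Statements in [1] and [2] are numbered as in their arXiv versions.

[1] Bacry, E. and Muzy, J.-F. (2003). Log-infinitely divisible multifractal processes. *Comm. Math. Phys.* **236** 449–475. arXiv:cond-mat/0207094.

[2] Barral, J. and Jin, X. (2014). On exact scaling log-infinitely divisible cascades. *Probab. Theory Related Fields* **160** 521–565. arXiv:1208.2221.

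[3] Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* **22**, paper 27.

[4] Bruna, J., Mallat, S., Bacry, E. and Muzy, J.-F. (2015). Intermittent process analysis with scattering moments. *Ann. Statist.* **43** 323–351. arXiv:1311.4104.

[5] Bruna, J., Mallat, S., Bacry, E. and Muzy, J.-F. (2015). Supplement to [4]. DOI:10.1214/14-AOS1276SUPP.

[6] Duvernet, L. (2010). Convergence of the structure function of a multifractal random walk in a mixed asymptotic setting. *Stoch. Anal. Appl.* **28** 763–792. arXiv:0905.3405.

[7] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[8] Liu, G.-R., Sheu, Y.-C. and Wu, H.-T. (2020). Central and non-central limit theorems arising from the scattering transform and its neural activation generalization. arXiv:2011.10801.

[9] Ludeña, C. and Soulier, P. (2014). Estimating the scaling function of multifractal measures and multifractal random walks using ratios. *Bernoulli* **20** 334–376.

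[10] Mallat, S. (2012). Group invariant scattering. *Comm. Pure Appl. Math.* **65** 1331–1398.

[11] Ossiander, M. and Waymire, E. C. (2000). Statistical estimation for multiplicative cascades. *Ann. Statist.* **28** 1533–1560.
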